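# Optimal rateless algorithms and capacity error functions for weighted errors with noiseless feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many transmission and storage systems, some errors are much easier to produce than others. This can be modelled by giving each pair of sent and received symbols a cost. For certain channels with noiseless feedback, the rubber method delivers a message of any length once the number of channel uses exceeds a linear function of that length and of the cost incurred. We give a single-letter formula for the optimal coefficients of such a guarantee. It holds for every finite channel in which each input has an output of cost zero.

We then consider a fixed blocklength. For every finite metric we find the threshold below which the capacity error function is positive. We determine the whole function for the cost $|x-y|$ on $\{0,\dots,q-1\}$ and for the Lee metric with even $q$. In both cases it is a sphere packing curve followed by a tangent, as for the binary symmetric channel. For other metrics this rule fails by an arbitrarily large factor.

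*Keywords:* error-correcting codes, feedback, weighted errors, rubber method, Lee metric

## 1. Introduction

In the combinatorial model of a noisy channel, a code has to correct every error pattern that stays within a budget. We allow each error to have its own cost, and we assume that the sender sees every received symbol. The capacity error function is the largest asymptotic rate when the budget is $\tau n$ for blocklength $n$.

Berlekamp [3] and Zigangirov [16] found this function for the binary symmetric channel. It follows the sphere packing bound and then its tangent through $(1/3,0)$. Ahlswede, Deppe and Lebedev [2] introduced the rubber method for $q$-ary symmetric channels. Deppe, Lebedev and Maringer [7] adapted it to asymmetric and unidirectional channels, and their paper is our starting point. Later work treats the Z-channel [8], wraparound channels [6], additive channels [11], and errors together with erasures [14]. Arbitrary graphs [9] and general error costs [1] have been analyzed for a constant budget.

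A rubber algorithm is *rateless*. It needs neither the message length nor the number of errors in advance, and each error delays it by a fixed amount. Its construction depends on the particular channel. Our main result (Theorems 2 and 3) determines the best guarantees of this kind for every channel of Definition 1, which includes all bipartite graph channels with error-free diagonal.

For a fixed blocklength we obtain the following.

- If the two alphabets agree and every error has positive cost, the sphere packing bound is attained for all small $\tau$ (Theorem 4).
- For every finite metric, the threshold for a positive rate is given by a formula involving three messages (Theorem 5).
- For magnitude errors, and for Lee errors with even $q$, we determine the entire capacity error function (Theorem 6).
- For some translation invariant metrics, the tangent bound is far from the truth (Theorem 7).

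We do not determine the fixed-length function of every channel.

Several of our tools are borrowed. Weighting messages by their errors goes back to Berlekamp [3] and Rivest et al. [13], and the two-stage attack behind the tangent is Berlekamp's. Separate treatment of a dominant candidate is common in noisy search [10]. Lemma 1 is a form of Blackwell's approachability theorem [4]. Regularized minima are standard potentials in online learning [5], and Vovk [15] answered the analogous question about linear guarantees for prediction with expert advice.

## 2. Codes with feedback for weighted errors

Logarithms are natural. Dividing by $\ln q$ gives rates in the normalization of [7].

**Definition 1 (Channel with costs).** A channel consists of finite alphabets $\mathcal X,\mathcal Y$ with $q=|\mathcal X|\ge2$ and a function $c:\mathcal X\times\mathcal Y\to[0,\infty]$ such that every $x$ has some $y$ with $c(x,y)=0$. The largest finite cost is denoted by $\bar c$.

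A channel given by a bipartite graph has cost $0$ on the diagonal, $1$ on the other edges and $\infty$ elsewhere.

**Definition 2.** An encoding algorithm specifies the input $x_i(m,y^{i-1})$ for each message $m$ and each sequence of earlier outputs. The cost of $m$ after $n$ steps is
$$a_m=a_m(y^n)=\sum_{i=1}^n c\big(x_i(m,y^{i-1}),y_i\big).$$
An algorithm with $M$ messages is $(n,M,t)$-successful if, for every $y^n$, at most one message has $a_m\le t$. Let $M(n,t)$ be the largest such $M$. The capacity error function is
$$C(\tau)=\limsup_{n\to\infty}\tfrac1n\ln M(n,\tau n).$$

**Definition 3 (Rateless algorithm).** Let the messages be all finite binary strings, let $|m|$ denote length, and let $\lambda>0$. An algorithm *achieves* $(\lambda,\gamma)$ if there is a constant $K$ such that, for all $n$ and $y^n$, at most one message satisfies
$$|m|\ln2+\lambda a_m\le\lambda\gamma n-K. \tag{1}$$

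The receiver outputs the message satisfying (1), if there is one. Thus a nat of information takes $1/(\lambda\gamma)$ channel uses and a unit of cost takes $1/\gamma$. Restricting to strings of one length shows that $C(\tau)\ge\lambda(\gamma-\tau)$.

For a distribution $P$ on $\mathcal X$ put
$$\varphi_\lambda(P,y)=-\frac1\lambda\ln\sum_xP(x)e^{-\lambda c(x,y)}.$$

**Definition 4.** A weight vector is a vector $p=(p_1,\dots,p_k)$, $k\ge0$, with $p_i\ge0$ and $p_0:=1-\sum_{i\ge1} p_i\ge0$. Its value is
$$V_\lambda(p)=\sup_{x_1,\dots,x_k,\,P}\ \min_y\Big\{\sum_{i=1}^kp_i\,c(x_i,y)+p_0\,\varphi_\lambda(P,y)\Big\},$$
where $0\cdot\infty=0$. If $p_0=0$ we write $V(p)$. The set of weight vectors with $p_1,\dots,p_k\le\theta$ is $\mathcal P(\theta)$.

The $p_i$ should be thought of as weights of single messages, and $p_0$ as the weight of a large set that the sender can split freely. We define
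$$h(\theta)=V(\theta,1-\theta),\qquad G(\lambda)=\lambda V_\lambda(\emptyset),$$
$$g(\lambda)=\sup_{0<\theta<1}\ \min\Big\{h(\theta),\ \inf_{p\in\mathcal P(\theta)}V_\lambda(p)\Big\}. \tag{2}$$
For finite costs we also define
$$\tau_3=\min\big\{V(p_1,p_2,p_3):\ p_1+p_2+p_3=1,\ 0\le p_i\le\tfrac12\big\}. \tag{3}$$

The function $G$ is nondecreasing. Taking a free output of the most likely input shows that $0\le G\le\ln q$.

The value does not increase if two entries of $p$ are replaced by their sum, or if $p_0$ is turned into a new entry $p_{k+1}$, since both operations restrict the supremum. We call both operations *merging*. In particular, $k\le2/\theta+1$ suffices in (2).

## 3. Upper bounds on the capacity error function

To prove an upper bound we build an output sequence symbol by symbol, knowing the next input of every message.

**Lemma 1.** Two totals start at $0$ and change in rounds. Suppose that in each round, for any $w\in(0,1)$, we can obtain increments with $|d_1|,|d_2|\le B$ and $wd_1+(1-w)d_2\le0$. Then for $0<\eta\le1/B$ we can ensure that, for all $N$, both totals after $N$ rounds are at most
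$$\eta^{-1}\ln2+\eta B^2N.$$
For a given $N$, we can make both at most $2B\sqrt N$.

**Proof:** If the totals are $S_1,S_2$, put $W=e^{\eta S_1}+e^{\eta S_2}$ and choose $w=e^{\eta S_1}/W$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a round multiplies $W$ by at most $1+\eta^2B^2$. This gives the first claim. For the second take $\eta=1/(B\sqrt N)$. ∎

The sphere packing bound and the tangent bound are
$$L(\tau)=\sup_{\lambda>0}\big[G(\lambda)-\lambda\tau\big],\qquad T(\tau)=\sup_{\lambda>0}\big[\min\{G(\lambda),\lambda\tau_3\}-\lambda\tau\big].$$
Both are nonnegative, finite and convex for $\tau\ge0$, and hence continuous for $\tau>0$.

**Lemma 2.** Let $\tau\ge0$. For every algorithm with $M$ messages there is a $y^n$ for which at least $Me^{-nL(\tau)-o(n)}$ messages have cost at most $\tau n+o(n)$.

**Proof:** Let $k=\lceil\sqrt n\rceil$, and extend the algorithm arbitrarily to $k$ rounds of $k$ symbols. We maintain a set $\mathcal B$ of messages, initially all of them.

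Given $w$, put $\lambda=(1-w)/w$. Give each message in $\mathcal B$ the weight $e^{-\lambda a}$, where $a$ is its cost so far in the current round. By the definition of $G$, in each step some output multiplies the total weight by at least $e^{-G(\lambda)}$.

At the end of the round, let $\mathcal B_j$ consist of the messages with $\lfloor a\rfloor=j$. There are at most $J=k\bar c+1$ such classes. One of them therefore satisfies
$$\ln\frac{|\mathcal B|}{|\mathcal B_j|}+\lambda j\le kG(\lambda)+\ln J\le kL(\tau)+\lambda k\tau+\ln J.$$
Replace $\mathcal B$ by this class.

Lemma 1 applies with $d_1=\ln(|\mathcal B|/|\mathcal B_j|)-kL(\tau)-\ln J$, $d_2=j-k\tau$ and $B=O(k)$. After $k$ rounds both totals are at most $O(k^{3/2})=o(n)$. The rounding losses $k\ln J$ and $k$ are also $o(n)$. ∎

**Lemma 3.** Let the costs be finite and let $h$ be concave on $[0,1]$. For every algorithm with three messages there is a $y^n$ for which two messages have cost at most $\tau_3n+O(\sqrt n)$.

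**Proof:** Let $p$ attain (3), with $p_1$ its largest entry. The function $h$ is concave and symmetric about $1/2$, so it has a supporting line of nonnegative slope at $p_1$. That is, there are $u\ge v\ge0$ with
$$h(w)\le wu+(1-w)v\quad\text{for all }w,\qquad p_1u+(1-p_1)v=h(p_1)\le\tau_3.$$
The last inequality follows by merging.

Let $N$ be the number of remaining steps. Put $b_i=\tau_3n-a_i$, and let $b_{(1)}\ge b_{(2)}$ be the two largest of these numbers. At first we choose outputs with $\sum_i p_ic(x_i,y)\le\tau_3$. This maintains
$$p_1b_{(1)}+(1-p_1)b_{(2)}\ge\sum_ip_ib_i\ge\tau_3N. \tag{4}$$

If $b_{(2)}>vN$ holds throughout, we are done at $N=0$. Otherwise stop at the first time with $b_{(2)}\le vN$. At that time $b_{(2)}\ge vN-\bar c$, and (4) gives $b_{(1)}\ge uN$.

For the remaining steps apply Lemma 1 to these two messages, taking as increments their costs minus $u$ and minus $v$. Their further costs are at most $uN+O(\sqrt n)$ and $vN+O(\sqrt n)$. ∎

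**Theorem 1.** Let $\tau>0$. Every channel satisfies $C(\tau)\le L(\tau)$. If the costs are finite and both $h$ and $G$ are concave, then $C(\tau)\le T(\tau)$.

**Proof:** The first claim follows from Lemma 2 and the continuity of $L$.

For the second, the minimax theorem gives $\sigma\in[0,1]$ with
$$T(\tau)=\sup_{\lambda>0}\big[\sigma G(\lambda)+(1-\sigma)\lambda\tau_3-\lambda\tau\big].$$
This supremum is finite, so $\tau\ge(1-\sigma)\tau_3$. If $\sigma>0$, it equals $\sigma L(\tau')$, where $\sigma\tau'=\tau-(1-\sigma)\tau_3$.

Suppose that $\ln M\ge n(T(\tau)+\varepsilon)$. Apply Lemma 2 with $\tau'$ to the first $\lfloor\sigma n\rfloor$ steps, omitting this stage if $\sigma=0$. For large $n$ at least three messages remain. Applying Lemma 3 to the other steps leaves two messages of total cost at most $\tau n+o(n)$. Hence $C(\tau'')\le T(\tau)$ for all $\tau''>\tau$, and continuity of $T$ completes the proof. ∎

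## 4. A rateless algorithm for every channel

Small weights can be distributed over the inputs with little loss.

**Lemma 4.** Let at most countably many weights, each at most $\varepsilon$, have sum $s\in(0,1]$, and let $P$ be a distribution on $\mathcal X$. The weights can be assigned to inputs so that the resulting normalized distribution $P'$ satisfies
$$s\,\varphi_\lambda(P',y)\ge s\,\varphi_\lambda(P,y)-q^2\varepsilon/\lambda\quad\text{for all }y.$$

**Proof:** Choose $x^*$ with $P(x^*)\ge1/q$. Greedily give each $x\ne x^*$ a total weight between $sP(x)-\varepsilon$ and $sP(x)$, and give the rest to $x^*$. Then $P'\le(1+q^2\varepsilon/s)P$, and the claim follows from $\ln(1+z)\le z$. ∎

Jensen's inequality gives $\sum_xP'(x)c(x,y)\ge\varphi_\lambda(P',y)$. Applying Lemma 4 to $p_1,\dots,p_k$ therefore yields
$$V_\lambda(p)\ge V_\lambda(\emptyset)-q^2\theta/\lambda\qquad\text{for }p\in\mathcal P(\theta). \tag{5}$$

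**Theorem 2.** For every channel, every $\lambda>0$ and every $0<\gamma<g(\lambda)$, some rateless algorithm achieves $(\lambda,\gamma)$. Consequently,
$$C(\tau)\ge\sup_{\lambda>0}\lambda\big(g(\lambda)-\tau\big).$$

**Proof:** It suffices to achieve values arbitrarily close to each such $\gamma$. Choose $\theta$ with $h(\theta)>\gamma$ and $V_\lambda>\gamma$ on $\mathcal P(\theta)$, and fix $\varepsilon\in(0,1)$.

*Reduction to finite costs.* Replace $c$ by $\min(c,B)$. The resulting values are continuous in $p$ and increase to $V_\lambda(p)$ as $B\to\infty$. The vectors in $\mathcal P(\theta)$ with at most $1/\varepsilon$ entries form a compact set. Hence, for some $B>0$, their values and $h(\theta)$ still exceed $\gamma$. Lowering the costs only makes the task harder, so we may assume $c\le B$.

*The potential.* Let $\pi$ be the distribution on messages with $\pi_m$ proportional to $2^{-(1+\varepsilon)|m|}$, and put $\rho=\lambda^2B^2/(4\varepsilon^2)$. For a distribution $\mu$ on messages define
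$$F(\mu)=\mathrm{KL}(\mu\|\pi)+\lambda\sum_m\mu_ma_m+\rho\sum_m\mu_m^2,$$
where KL is the relative entropy. The quadratic term makes large weights move slowly. For each message $i$ put
$$\Phi_i=\min\{F(\mu):\mu_i\le\theta\},\qquad\text{and let}\quad\Phi=\sup_i\Phi_i.$$
The function $F$ is strictly convex with compact sublevel sets, so all minimizers exist and are unique.

If $\mu$ attains $\Phi_i$ and $\mu'_i\le\theta$, then
$$F(\mu')\ge F(\mu)+\mathrm{KL}(\mu'\|\mu)+\rho\|\mu'-\mu\|_2^2. \tag{6}$$
To see this, assume $F(\mu')<\infty$ and put $\mu^s=(1-s)\mu+s\mu'$. We have the identity
$$(1-s)F(\mu)+sF(\mu')-F(\mu^s)=(1-s)\mathrm{KL}(\mu\|\mu^s)+s\,\mathrm{KL}(\mu'\|\mu^s)+\rho s(1-s)\|\mu'-\mu\|_2^2.$$
Use $F(\mu^s)\ge F(\mu)$, divide by $s$, and let $s\to0$. Lower semicontinuity of KL gives (6).

*The encoding rule.* Let $\mu^\circ$ be the unconstrained minimizer of $F$. It depends only on the previous outputs. We distinguish two cases.

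1. All entries of $\mu^\circ$ are at most $\theta$. Then $\mu=\mu^\circ$ attains $\Phi_i=\Phi$ for every $i$. Let $A=\{m:\mu_m\ge\varepsilon\}$. The weight vector $(\mu_m)_{m\in A}$ has value greater than $\gamma$. Choose inputs for the messages in $A$, and a distribution $P$, that witness this. Assign the other messages by Lemma 4.

2. Some entry of $\mu^\circ$ exceeds $\theta$. Then $\Phi=\Phi_i$ for one of the finitely many $i$ with $\mu^\circ_i>\theta$. The corresponding minimizer $\mu$ has $\mu_i=\theta$, since otherwise a small move towards $\mu^\circ$ would lower $F$. Let $A=\{i\}$. Take a pair of inputs attaining $h(\theta)$, assign the first to $i$ and the second to all other messages.

In both cases $|A|\le1/\varepsilon$. Let $x_m$ be the input of $m$, let $p_0$ be the $\mu$-weight outside $A$, and let $P'$ be the input distribution of $\mu$ conditioned on the complement of $A$. For every output $y$,
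$$\sum_{m\in A}\mu_mc(x_m,y)+p_0\varphi_\lambda(P',y)\ge\gamma-q^2\varepsilon/\lambda. \tag{7}$$

*Progress.* Suppose $y$ is received, and let $\mu'$ be any distribution with $\mu'_i\le\theta$. Let $p_0'$ be its weight outside $A$. The chain rule for KL and the Gibbs variational inequality, applied outside $A$, give
$$\mathrm{KL}(\mu'\|\mu)+\lambda\sum_m\mu'_mc(x_m,y)\ge\lambda\Big[\sum_{m\in A}\mu'_mc(x_m,y)+p_0'\varphi_\lambda(P',y)\Big].$$

Put $\Delta=\sum_{m\in A}|\mu'_m-\mu_m|$. Since $c$ and $\varphi_\lambda$ lie in $[0,B]$, the bracket differs from the left side of (7) by at most $B\Delta$. By the Cauchy–Schwarz inequality,
$$\rho\|\mu'-\mu\|_2^2-\lambda B\Delta\ge\rho\varepsilon\Delta^2-\lambda B\Delta\ge-\varepsilon.$$
Together with (6), this shows that $\Phi_i$, and hence $\Phi$, grows by at least $\lambda\gamma-(q^2+1)\varepsilon$.

*Decoding.* Initially $\Phi\ge0$. Consider two messages after $n$ steps. One of them, say $m$, differs from an index $i$ attaining $\Phi$. The point mass at $m$ is then admissible for $\Phi_i$, so
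$$\ln(1/\pi_m)+\lambda a_m+\rho\ge n\big(\lambda\gamma-(q^2+1)\varepsilon\big).$$
The left side is at most $(1+\varepsilon)(|m|\ln2+\lambda a_m)$ plus a constant. The algorithm therefore achieves $(\lambda,\gamma')$ with
$$\gamma'=\frac{\gamma-(q^2+1)\varepsilon/\lambda}{1+\varepsilon},$$
which tends to $\gamma$ as $\varepsilon\to0$. ∎

## 5. Optimality among rateless algorithms

**Theorem 3.** For every channel and every $\lambda>0$, no rateless algorithm achieves $(\lambda,\gamma)$ with $\gamma>g(\lambda)$.

**Proof:** Suppose that one does. Choose $g(\lambda)<\gamma_1<\gamma_2<\gamma$, and put
$$\delta=\lambda(\gamma-\gamma_2),\qquad u_m=|m|\ln2+\lambda a_m-\lambda\gamma n.$$
By assumption, there are never two messages with $u_m\le-K$.

*Step 1: there are $\theta\in[0,1)$ and $p\in\mathcal P(\theta)$ with $V_\lambda(p)\le\gamma_2$ and $h\le\gamma_2$ on $(0,\theta]$.*

If $h\le\gamma_1$ on $(0,1)$, take $\theta=1/2$ and $p=(1/2,1/2)$. Otherwise let $\theta^*=\inf\{\theta:h(\theta)>\gamma_1\}$, and choose $\theta_j\to\theta^*$ with $h(\theta_j)>\gamma_1$. By (2) there are $p^j\in\mathcal P(\theta_j)$ with $V_\lambda(p^j)<\gamma_1$.

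On $(0,1)$, the function $h$ is either identically infinite or finite and continuous. So if $\theta^*>0$, the pair $\theta_j,p^j$ works for large $j$. If $\theta^*=0$, then (5) gives $V_\lambda(\emptyset)\le\gamma_1$, and we take $\theta=0$ and $p=\emptyset$.

We delete any zero entries of $p$.

*Step 2: if $\theta>0$, there is a constant $K_1$ such that, after any output sequence, any two messages with $u_m\le u_{m'}<\infty$ satisfy*
$$U:=\theta u_m+(1-\theta)u_{m'}\ge-K_1. \tag{8}$$

Note that $u_{m'}>-K$. For $w\in(0,1)$ we have $h(w\theta)\le\gamma_2$. Hence some output lowers $wU+(1-w)u_{m'}$ by at least $\delta$, and this output has finite cost for both messages.

Apply Lemma 1 to the increments of $U$ and $u_{m'}$, each increased by $\delta$, with $\eta B^2\le\delta/2$. We obtain a continuation along which $u_{m'}\to-\infty$, while $U$ never rises by more than $\eta^{-1}\ln2$ above its starting value.

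At the first time with $u_{m'}\le-K$, we have $u_{m'}\ge-K-\lambda\gamma$ and $u_m>-K$. So $U\ge-K-\lambda\gamma$ at that time. This proves (8) with $K_1=K+\lambda\gamma+\eta^{-1}\ln2$.

*Step 3: the attack.* Fix distinct messages $m_1,\dots,m_k$, one for each entry of $p$, and write $u_i=u_{m_i}$.

If $p_0=0$, we can lower $\sum_i p_iu_i$ by $\delta$ in every step. Since all $p_i\le\theta<1$, the two smallest $u_i$ eventually violate (8).

Now let $p_0>0$. Let $\mathcal B$ initially consist of all strings of a large length $N$, and put
$$u_0=-\ln\sum_{m\in\mathcal B}e^{-u_m},\qquad S=\sum_{i=0}^kp_iu_i.$$
Initially $u_0=0$, so the initial value $S_0$ does not depend on $N$.

Call $e^{u_0-u_m}$ the *share* of $m\in\mathcal B$. The shares induce an input distribution $P$. In each step choose $y$ with
$$\sum_{i=1}^kp_ic(x_i,y)+p_0\varphi_\lambda(P,y)\le\gamma_2,$$
where $x_i$ is the input of $m_i$. This lowers $S$ by at least $\delta$, and it multiplies each share by at most $R=e^{\lambda\gamma_2/p_0}$.

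After step $n$, call a message of $\mathcal B$ *heavy* if its share is at least $e^{-\delta n/2}$. Then proceed as follows.

- If no message is heavy, continue.
- If exactly one is heavy and $u_0\le u_i$ for all $i$, delete it from $\mathcal B$ and continue.
- In all other cases, stop.

Put $s_n=2Re^{-\delta(n-1)/2}$, and let $n_0$ be large enough that $\sum_{n\ge n_0}s_n\le1/2$. Before the first deletion, shares are at most $2^{-N}R^n$. We can therefore choose $N$ so that no message is heavy before step $n_0$.

By induction, all shares are at most $2e^{-\delta n/2}$ whenever we continue after step $n$. Indeed, a message deleted at step $n$ has share at most $s_n\le1/2$, so its deletion at most doubles the other shares. It follows that $\mathcal B$ never becomes empty, and that all deletions together raise $u_0$ by at most $\ln2$. Hence
$$S\le S_0+1-\delta n.$$

Once $e^{\delta n/2}\ge2^N$, there is a heavy message after every step. Deletions cannot go on forever, so the procedure stops at some $n\ge n_0$. At that time each heavy message satisfies $u_0\le u_m\le u_0+\delta n/2$. There are two cases.

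1. We have $u_0\le u_i$ for all $i$. Then $u_0\le S$, and there are two heavy messages. Both satisfy $u_m\le S_0+1-\delta n/2$.

2. The smallest of $u_0,\dots,u_k$ is $u_i$ with $i\ge1$. Let $v$ be the second smallest. Since $p_i\le\theta$, we have $\theta u_i+(1-\theta)v\le S$. Some other message $m'$, either an $m_j$ or a heavy one, has $u_i\le u_{m'}\le v+\delta n/2$. For this pair, $U\le S_0+1-\delta n/2$.

For large $n_0$, the first case contradicts the assumption and the second contradicts (8). ∎

**Remark 1.** For the binary Z-channel, $h(\theta)=\max(\theta,1-\theta)$ on $(0,1)$ and $G(\lambda)=\ln(2-e^{-\lambda})$. By (5), $g(\lambda)=G(\lambda)/\lambda$. The modified rubber algorithms of [7] have rates $(1-r\tau)\ln z_r$, where $z_r=2-z_r^{-r}$. They correspond to $\lambda=r\ln z_r$ and $\gamma=1/r=g(\lambda)$, so they lie on the optimal curve.

## 6. Determining capacity error functions

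### 6.1 Small budgets

**Theorem 4.** Let $\mathcal X=\mathcal Y$, $c(x,x)=0$, and $c(x,y)\ge c_0$ for $x\ne y$, where $0<c_0<\infty$. Put $\lambda_0=(2q+1)c_0^{-1}\ln q$. Then $C(\tau)=L(\tau)$ for every $\tau>0$ with $L(\tau)>G(\lambda_0)$. If some error has finite cost, this covers all sufficiently small $\tau>0$.

**Proof:** By Theorems 1 and 2, it suffices to show that $g(\lambda)\ge\gamma:=G(\lambda)/\lambda$ for $\lambda\ge\lambda_0$. Write $G=G(\lambda)$ and take $\theta=\gamma/c_0\le1/(2q+1)$. Two distinct inputs show that $h\ge\gamma$ on $[\theta,1-\theta]$.

Let $p\in\mathcal P(\theta)$ and $\alpha=\sum_{i\ge1}p_i$. If $\alpha\ge\theta$, then some entries have their sum in $[\theta,2\theta]$, and merging gives $V_\lambda(p)\ge\gamma$.

If $\alpha<\theta$, give all $k$ messages the same input $x_0$. Put $s=\alpha/(1-\alpha)$ and $\eta=2s\ln q\le1$. Let $P^*$ attain $G$, and let $P=(1-\eta)P^*+\eta\delta_{x_1}$ with $x_1\ne x_0$. We have $e^{-G}\ge1/q\ge2e^{-\lambda c_0}$. The sum $\sum_xP(x)e^{-\lambda c(x,y)}$ is therefore at most
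$$e^{-G}(1-\eta/2)\le e^{-(1+s)G}\quad\text{if }y=x_0,$$
$$e^{-G}(1+q\eta)\le e^{-(1+s)G+s\lambda c_0}\quad\text{if }y\ne x_0.$$
In both cases $\alpha c(x_0,y)+(1-\alpha)\varphi_\lambda(P,y)\ge\gamma$.

Finally, $G(\lambda)\to\ln q$ as $\lambda\to\infty$, so $L(\tau)\to\ln q$ as $\tau\to0$. Equality $G(\lambda_0)=\ln q$ would force $P^*$ to be uniform and every error to have infinite cost. ∎

### 6.2 The threshold for a positive rate

For a metric of diameter $D$ on $\mathcal X=\mathcal Y$, the triangle inequality gives $h(\theta)=D\min(\theta,1-\theta)$, which is concave.

The function $h$ is also concave for every finite cost on $\{0,\dots,q-1\}$ that is a nondecreasing function of $|x-y|$, such as the squared error. In that case the inputs $0$ and $q-1$ are optimal for all $\theta$, so $h$ is a minimum of affine functions.

**Theorem 5.** Let the costs be finite and let $h$ be concave. Then
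$$g(\lambda)=\min\Big\{\tau_3,\ \min_{0\le\alpha\le1/2}V_\lambda(\alpha)\Big\}. \tag{9}$$
Moreover, $C(\tau)>0$ for $\tau<\tau_3$, while $M(n,\tau n)\le2$ for $\tau>\tau_3$ and large $n$.

**Proof:** Let $v$ be the right side of (9), and let $p\in\mathcal P(1/2)$. If $p_0\ge1/2$, merge all entries into one. Otherwise turn $p_0$ into an entry, and merge the two smallest entries as long as there are at least four. All entries stay at most $1/2$. In both cases $V_\lambda(p)\ge v$. Since also $h(1/2)\ge\tau_3$, we obtain $g(\lambda)\ge v$.

Conversely, let $p\in\mathcal P(1/2)$ attain $v$, and fix $\theta$. Either $p\in\mathcal P(\theta)$, or some $p_i$ lies in $(\theta,1/2]$ and $v\ge h(p_i)\ge h(\theta)$. Hence $g(\lambda)\le v$.

Take $P$ to be an equal mixture of two inputs. Hoeffding's lemma gives
$$V_\lambda(\alpha)\ge V\big(\alpha,\tfrac{1-\alpha}2,\tfrac{1-\alpha}2\big)-\lambda\bar c^2/8\ge\tau_3-\lambda\bar c^2/8.$$
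Thus Theorem 2 with small $\lambda$ gives a positive rate for $\tau<\tau_3$. The last claim follows from Lemma 3. ∎

### 6.3 Magnitude errors and Lee errors

**Theorem 6.** Let $\tau>0$.

(a) For the cost $|x-y|$ on $\{0,\dots,q-1\}$,
$$C(\tau)=\sup_{\lambda>0}\Big[\min\Big\{\ln\big(1+(q-1)\tanh\tfrac\lambda2\big),\ \tfrac{\lambda(q-1)}3\Big\}-\lambda\tau\Big].$$

(b) For the Lee metric on $\mathbb Z_q$ with $q$ even, and with $\tau_3$ given by (3),
$$C(\tau)=\sup_{\lambda>0}\Big[\min\Big\{\ln\frac{q\tanh(\lambda/2)}{1-e^{-\lambda q/2}},\ \lambda\tau_3\Big\}-\lambda\tau\Big].$$

For $q=2$, both formulas give the function of Berlekamp and Zigangirov. The proof uses the following criterion.

**Lemma 5.** Let $c$ be a metric and $Z=(e^{-\lambda c(x,y)})_{x,y}$. Suppose that $Zw=\mathbf 1$ for a vector $w\ge0$ with sum $|w|$, and let $\mathbb E$ denote the mean under $w/|w|$. Then $G(\lambda)=\ln|w|$.

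Further let $0<\alpha\le1/2$ and $\xi=\lambda\alpha/(1-\alpha)$. Suppose there are $x_0$ and $f=Z\nu$ with $\nu\ge0$ such that
$$f\le e^{\xi c(x_0,\cdot)}\qquad\text{and}\qquad\mathbb Ef\ge e^{\xi\,\mathbb Ec(x_0,\cdot)}.$$
Then $V_\lambda(\alpha)\ge G(\lambda)/\lambda$.

**Proof:** Every distribution $P$ satisfies $\mathbb E(ZP)=1/|w|$, and $ZP$ is constant for $P=w/|w|$. This proves the first claim.

Put $\gamma=G(\lambda)/\lambda$. Since $\mathbb Ee^{-\lambda c(x_0,\cdot)}=e^{-\lambda\gamma}$, Jensen's inequality gives $\mathbb Ec(x_0,\cdot)\ge\gamma$. Hence $|\nu|=|w|\,\mathbb Ef\ge e^{(\lambda+\xi)\gamma}$. For $P=\nu/|\nu|$ we obtain
$$\lambda\varphi_\lambda(P,y)+\xi c(x_0,y)\ge(\lambda+\xi)\gamma.$$
Dividing by $\lambda+\xi$ completes the proof. ∎

The number $|w|$ is known as the magnitude of the scaled metric space. Its value for points on a line, which we recompute below, is known [12].

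**Proof of Theorem 6:** In both cases we compute $G$, which is concave, and verify the conditions of Lemma 5 for all $0<\xi\le\lambda$. Then (9) gives $\lambda g(\lambda)=\min\{G(\lambda),\lambda\tau_3\}$, and Theorems 1 and 2 give $C=T$.

(a) Put $\beta=e^{-\lambda}$. The matrix $(1-\beta^2)Z^{-1}$ is tridiagonal, with diagonal $(1,1+\beta^2,\dots,1+\beta^2,1)$ and adjacent entries $-\beta$. It maps $f(y)=e^{\xi y}$ to a nonnegative vector whenever $0\le\xi\le\lambda$.

The case $\xi=0$ gives $w\ge0$ and $|w|=1+(q-1)\tanh(\lambda/2)$. For $\xi>0$, Lemma 5 applies to this $f$ with $x_0=0$, by Jensen's inequality.

The largest entry in (3) lies in $[1/3,1/2]$, so merging gives $\tau_3\ge(q-1)/3$. Equal weights, with $y$ the median of the three inputs, give the reverse inequality.

(b) Write $q=2D$ and let $|y|$ be the Lee weight. The vector $w$ is constant, and summing a geometric series gives the stated $G$. It is concave because $-G$ is a cumulant generating function.

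Put $\kappa=e^{-\lambda D}$ and define the commuting operators
$$\Lambda f(y)=2f(y)\cosh\lambda-f(y-1)-f(y+1),\qquad Af(y)=f(y+D).$$
A direct calculation gives $\Lambda Z=2\sinh\lambda\,(I-\kappa A)$. Since $A^2=I$, the inverse $Z^{-1}$ is a positive multiple of $(I+\kappa A)\Lambda$.

Take $x_0=0$ and $f_0(y)=e^{\xi|y|}$. Then $\Lambda f_0\ge0$ except possibly at $0$, so we correct $f_0$ near $0$. With $b=e^{-(\lambda-\xi)D}$, put
$$F=f_0+\kappa Af_0=e^{\xi|y|}+be^{-\xi|y|},\qquad H=(1+b)\cosh\lambda|y|,$$
$$E=\max(F-H,0),\qquad f=f_0-E.$$

*Size of the correction.* For $z\ge0$, convexity of $\sinh$ gives
$$\cosh\lambda z-\cosh\xi z=2\sinh\tfrac{(\lambda+\xi)z}2\,\sinh\tfrac{(\lambda-\xi)z}2\ge\frac{(\lambda-\xi)z}{2\alpha}\sinh\xi z.$$
Also $\frac{1-b}{1+b}=\tanh\frac{(\lambda-\xi)D}2\le\frac{(\lambda-\xi)D}2$. With $z=|y|$ we conclude that
$$F-H=(1-b)\sinh\xi z-(1+b)(\cosh\lambda z-\cosh\xi z)\le(1-b)\Big(1-\frac z{\alpha D}\Big)\sinh\xi z. \tag{10}$$
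In particular, the set $\mathcal I=\{y:E(y)>0\}\cup\{0\}$ lies in $\{|y|<D/2\}$, and so it is disjoint from $\mathcal I+D$.

*Nonnegativity of $Z^{-1}f$.* Let $\psi=\Lambda f$. Outside $\mathcal I$ we have $E=0$, hence $\Lambda E\le0$ and $\psi\ge\Lambda f_0\ge0$.

At a point $y\in\mathcal I$, the function $F-E=\min(F,H)$ agrees with $H$, and $\Lambda H(y)=0$. Hence
$$0\le\Lambda(F-E)(y)=\psi(y)+\kappa\Lambda f_0(y+D)\le\psi(y)+\kappa\psi(y+D).$$
This also gives $\psi(y+D)+\kappa\psi(y)\ge(1-\kappa^2)\psi(y+D)\ge0$. Thus $(I+\kappa A)\psi\ge0$ everywhere.

*The mean of $f$.* The Lee weight of a uniform symbol is symmetric about $D/2$ and has variance $(D^2+2)/12$. Therefore
$$\mathbb Ef_0\ge e^{\xi D/2}\big(1+\xi^2D^2/24\big).$$
In (10) we use $1-b\le(\lambda-\xi)D$ and $\sinh\xi z\le\xi ze^{\xi D/2}$. At most $\alpha D$ positive values of $z$ contribute, each with probability $1/D$, and $z(1-z/(\alpha D))\le\alpha D/4$. Since $(\lambda-\xi)\alpha=\xi(1-2\alpha)$, we get
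$$\mathbb EE\le e^{\xi D/2}\,\xi^2D^2\,\frac{\alpha(1-2\alpha)}4\le e^{\xi D/2}\,\frac{\xi^2D^2}{32}.$$
Hence $\mathbb Ef\ge e^{\xi D/2}$, as Lemma 5 requires. ∎

**Remark 2.** For the Lee metric with any $q$, we have $2q/9-1/2\le\tau_3\le2q/9$.

For the upper bound, take equal weights and output the input opposite the longest arc.

For the lower bound, we may assume by continuity that all $p_i<1/2$. Place three points on a circle of length $q$ so that the arc opposite point $i$ is proportional to $p_i(1-2p_i)$. Each arc has length at most $q/2$. The weighted distance is concave on each arc, and at all three points it equals
$$\frac{2q\,p_1p_2p_3}{1-2\sum_i p_i^2}.$$
This is at least $2q/9$ by Schur's inequality. Rounding the points to integers loses at most $1/2$.

### 6.4 Metrics for which the tangent is not attained

**Theorem 7.** On $\mathbb Z_3\times\mathbb Z_N$ with $N\ge8$, let two distinct points have distance $3$ if their second coordinates agree, and distance $2$ otherwise. Then $\tau_3=3/2$, and for $6/5<\tau<3/2$,
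$$0<C(\tau)\le\ln3,\qquad\text{whereas}\qquad T(\tau)\ge(1-2\tau/3)\ln N.$$

**Proof:** Three points at mutual distance $3$ show that $\tau_3\ge3/2$, and $\tau_3\le h(1/2)=3/2$. Theorem 5 gives $C(\tau)>0$. For $\lambda=\frac23\ln N$, Lemma 5 gives
$$G(\lambda)=\ln\frac{3N}{1+2N^{-2}+3(N-1)N^{-4/3}}\ge\ln N=\lambda\tau_3.$$
This proves the bound on $T$.

Now let $M>2\cdot3^n$ and $t\ge(6n+6)/5$. Fix a message $m_1$ and let $\mathcal B$ consist of the others. In each step let $x$ be the input of $m_1$. Split the alphabet into three parts: each of the two points at distance $3$ from $x$, and all remaining points. Keep in $\mathcal B$ only the messages whose inputs lie in the most popular part.

- If this part is a single point, output that point. Then $m_1$ pays $3$ and the messages in $\mathcal B$ pay nothing.
- Otherwise output $x$. Then $m_1$ pays nothing and the messages in $\mathcal B$ pay at most $2$.

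If the second case occurs fewer than $\lfloor t/2\rfloor$ times, at least two messages of cost at most $t$ remain in $\mathcal B$. Otherwise, after its $\lfloor t/2\rfloor$-th occurrence, fix a message of $\mathcal B$ and output its inputs from then on. Its cost is at most $t$, and the cost of $m_1$ is at most $3(n-\lfloor t/2\rfloor)\le t$. In neither case is the algorithm successful. ∎

## 7. Conclusion

Formula (2) gives the optimal rateless guarantees for every channel with costs. For metrics it reduces to (9), which describes three obstacles: a large set of messages, three single messages, and one single message together with a large set. The first two produce the sphere packing curve and its tangent. The third is harmless for magnitude errors and for Lee errors with even $q$, but Theorem 7 shows that it can dominate, even at a fixed blocklength.

We have not decided whether the lower bound of Theorem 2 equals $C(\tau)$ for every metric. For the Lee metric with odd $q$, we obtain the threshold and the initial part of the function, but not the whole function. Our algorithm optimizes over distributions on all messages, and it would be useful to attain the same guarantees with a rule as simple as the rubber method.
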